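# A SHORT PROOF OF UNIFORM RATES FOR KERNEL ESTIMATION ON MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: primary: 62G08; secondary: 60G60, 62G20.
Keywords and phrases: random field, kernel, regression estimation, strong mixing, bandwidth.

## ABSTRACT

Carbon, Francq and Tran stated uniform convergence rates on compact sets for kernel density and regression estimators on a stationary mixing random field. We give an elementary proof that uses no coupling and no summation of mixing coefficients. Their density theorem is obtained under its original hypotheses. Their regression theorem is false as stated, even for independent data. We prove it under its original hypotheses together with

$$\liminf \hat{\mathbf n}^{1-2/s}\,b_{\mathbf n}^{d}\log\hat{\mathbf n}>0,$$

where $\hat{\mathbf n}$ is the sample size, $b_{\mathbf n}$ the bandwidth, $d$ the dimension of the regressor and $s$ the order of the moment assumption. For each of their bandwidth sequences that violates this condition, we construct a counterexample.

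## 1 Introduction

The value of a random field at one site is often predicted from its values at nearby sites. When no parametric model is available, the prediction can be made by kernel smoothing. This paper concerns the uniform error of that method, studied by Carbon, Francq and Tran (2007), hereafter CFT. References to their statements follow the manuscript version.

The proof in CFT builds on Tran (1990) and Carbon, Tran and Wu (1997). It truncates the responses, sums covariances over all distances, couples blocks with independent copies by a lemma based on Rio (1995), and applies Bernstein's inequality. For time series, Hansen (2008) and Matsuoka and Torrent (2026) follow a similar route. Lu, Lundervold, Tjøstheim and Yao (2007) obtain spatial rates under exponential moments.

Let $\{X_{\mathbf i},\ \mathbf i\in Z^N\}$ be strictly stationary with values in $R^{d_0}$. Let $t_1,\dots,t_\ell$ be distinct translations of $Z^N$, none of them the identity, and put

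$$X_{(\mathbf i)}=(X_{t_1(\mathbf i)},\dots,X_{t_\ell(\mathbf i)})\in R^d,\qquad d=\ell d_0 .$$

Our $d$ is the $\tilde d$ of CFT. Suppose that $X_{(\mathbf i)}$ has density $f$. For a continuous real function $\varphi$, set $r(x)=E\{\varphi(X_{\mathbf i})\mid X_{(\mathbf i)}=x\}$ and $\psi=rf$.

Let $I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. As in CFT, $\mathbf n\to\infty$ means that

$$\min_j n_j\to\infty\quad\text{and the ratios } n_i/n_j \text{ stay below a fixed constant.}\tag{1.1}$$

Given a kernel $K$ and bandwidths $b_{\mathbf n}$, write $K_{\mathbf i}(x)=K\{(x-X_{(\mathbf i)})/b_{\mathbf n}\}$. The estimators are

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b_{\mathbf n}^d}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}(x),\qquad \psi_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b_{\mathbf n}^d}\sum_{\mathbf i\in I_{\mathbf n}}\varphi(X_{\mathbf i})K_{\mathbf i}(x),\qquad r_{\mathbf n}=\frac{\psi_{\mathbf n}}{f_{\mathbf n}},$$

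with $0/0=0$. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line.

We keep the blocks and the covering argument of CFT. Two observations replace most of the rest.

First, we estimate $E\log(1+\Pi)$ instead of $E\Pi$, where $\Pi$ is the usual product of exponentials of block sums. Each new factor then costs one covariance of bounded variables, so coupling is unnecessary. The result, Lemma 3.1, is of the same type as the inequality that Rio (2000, Chapter 6) derives by coupling. Its cut-off exponential goes back to Fuk and Nagaev (1971), and its telescoping is in the spirit of Lindeberg's method. Dedecker and Merlevède (2016) avoid coupling in a different way, by martingale approximation.

Second, a block contains at most $b_{\mathbf n}^{-d}$ sites. The usual short-range estimate by joint densities therefore covers every pair of sites in a block, and no mixing is needed to bound its moments.

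Section 2 states the results and explains the correction required by the regression theorem. Section 3 contains three lemmas common to both estimators. Section 4 treats the density. Section 5 treats the regression function and gives the counterexample. No result from the papers above is used in the proofs.

## 2 Assumptions and main results

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, the supremum being over $A\in\mathcal A$, $B\in\mathcal B$. Let $\mathcal B(S)$ be generated by $\{X_{\mathbf i},\mathbf i\in S\}$. We assume throughout that, for some $k>0$, some function $\kappa\downarrow0$ and all finite $S,S'\subset Z^N$,

$$\alpha\{\mathcal B(S),\mathcal B(S')\}\le C\{\mathrm{Card}(S)+\mathrm{Card}(S')+1\}^{k}\,\kappa\{\mathrm{dist}(S,S')\}.\tag{2.1}$$

This is the Takahata condition of CFT. Their Neaderhouser condition has the factor $\min\{\mathrm{Card}(S),\mathrm{Card}(S')\}$, so it implies (2.1) with $k=1$. The mixing rate is either polynomial,

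$$\kappa(u)\le Cu^{-\theta}\quad\text{for some }\theta>(d+1)N,\tag{2.2}$$

or exponential,

$$\kappa(u)\le Ce^{-cu}.\tag{2.3}$$

Call two sites $\mathbf i,\mathbf j$ *separated* if $\{\mathbf i,t_1(\mathbf i),\dots,t_\ell(\mathbf i)\}$ and $\{\mathbf j,t_1(\mathbf j),\dots,t_\ell(\mathbf j)\}$ are disjoint. Each site is separated from all but at most $\ell_0=(\ell+1)^2$ sites. Fix a compact set $D\subset R^d$.

**Assumption 1.** $K$ is a Lipschitz probability density on $R^d$, and $\int\|x\|K(x)\,dx<\infty$.

**Assumption 2.** $f$ is Lipschitz.

**Assumption 3.** For separated $\mathbf i,\mathbf j$, the pair $(X_{(\mathbf i)},X_{(\mathbf j)})$ has a density bounded by $C$.

Fix $\epsilon>0$ and put

$$\Psi_{\mathbf n}=\Big(\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}b_{\mathbf n}^d}\Big)^{1/2},\qquad g(\mathbf n)=\prod_{j=1}^N(\log n_j)(\log\log n_j)^{1+\epsilon},\qquad \gamma_{\mathbf n}=\hat{\mathbf n}^{k}\,b_{\mathbf n}^{-d(d+2)}\,\Psi_{\mathbf n}^{\theta/N-d-1}.$$

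The series $\sum1/\{\hat{\mathbf n}g(\mathbf n)\}$ over $\min_jn_j\ge3$ converges. We use the bandwidth conditions

$$\hat{\mathbf n}b_{\mathbf n}^{d+2}/\log\hat{\mathbf n}\to0,\quad\text{that is,}\quad b_{\mathbf n}=o(\Psi_{\mathbf n}),\tag{2.4}$$

$$\hat{\mathbf n}b_{\mathbf n}^{d}(\log\hat{\mathbf n})^{-2N-1}\to\infty.\tag{2.5}$$

**Theorem 2.1.** *Let Assumptions 1–3 and (2.4) hold.*

*(i) Under the polynomial rate (2.2),*

$$\sup_{x\in D}|f_{\mathbf n}(x)-f(x)|=O(\Psi_{\mathbf n})$$

*in probability if $\gamma_{\mathbf n}\to0$, and a.s. if $\hat{\mathbf n}g(\mathbf n)\gamma_{\mathbf n}\to0$.*

*(ii) Under the exponential rate (2.3) and condition (2.5), the same bound holds a.s.*

The regression estimator requires four more assumptions.

**Assumption 4.** $\inf_{x\in D}f(x)>0$.

**Assumption 5.** For some $s>2$, $E|\varphi(X_{\mathbf i})|^s<\infty$ and $\sup_xE\{|\varphi(X_{\mathbf i})|^s\mid X_{(\mathbf i)}=x\}f(x)<\infty$.

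**Assumption 6.** For separated $\mathbf i,\mathbf j$, the pair $(X_{(\mathbf i)},X_{(\mathbf j)})$ has a conditional density given $(X_{\mathbf i},X_{\mathbf j})$ that is bounded by $C$.

**Assumption 7.** $\psi$ is Lipschitz.

Assumptions 1–7 are implied by those of CFT. We have dropped their summability condition (2.18) and the second half of their Assumption 6. Put

$$\gamma^*_{\mathbf n}=\{\hat{\mathbf n}g(\mathbf n)\}^{(\theta+2Nd)/(2sN)}\,\gamma_{\mathbf n},$$

and consider the condition

$$\liminf\hat{\mathbf n}^{1-2/s}b_{\mathbf n}^d\log\hat{\mathbf n}>0,\quad\text{that is,}\quad\hat{\mathbf n}^{1/s}\Psi_{\mathbf n}=O(\log\hat{\mathbf n}).\tag{2.6}$$

**Theorem 2.2.** *Let Assumptions 1–7, (2.4) and (2.6) hold.*

*(i) Under the polynomial rate (2.2),*

$$\sup_{x\in D}|r_{\mathbf n}(x)-r(x)|=O(\Psi_{\mathbf n})$$

*in probability if $\gamma^*_{\mathbf n}\to0$, and a.s. if $\hat{\mathbf n}g(\mathbf n)\gamma^*_{\mathbf n}\to0$.*

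*(ii) Under the exponential rate (2.3), the same bound holds a.s.*

The conditions on $\gamma_{\mathbf n}$ and $\gamma^*_{\mathbf n}$ are those of CFT in compact form. To see this, take $j=0$ for convergence in probability and $j=1$ for a.s. convergence. Take $\rho=0$ for the density and $\rho=1/s$ for the regression function. Then

$$\Big[\{\hat{\mathbf n}g(\mathbf n)\}^{j+\rho(\theta+2Nd)/(2N)}\gamma_{\mathbf n}\Big]^{-2N}=\hat{\mathbf n}^{\Delta}\,b_{\mathbf n}^{d\{\theta+(d+3)N\}}(\log\hat{\mathbf n})^{-\theta+(d+1)N}g(\mathbf n)^{-2jN-\rho(\theta+2Nd)},$$

where $\Delta=(1-\rho)\theta-N(d+1+2k+2j+2d\rho)$, with $k=1$ in the Neaderhouser case. Each lower bound on $\theta$ in the theorems of CFT reads $\Delta>0$, which implies $\theta>(d+1)N$. Their conditions (2.9), (2.10), (2.13), (2.14) and (2.19)–(2.22) say that the right side, raised to the power $1/\Delta$, tends to infinity. Part (ii) of their Theorem 2.2 is printed with $f_{\mathbf n}-f$, and in that form it is contained in Theorem 2.1. We read it as a statement about $r_{\mathbf n}-r$.

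Thus (2.6) is our only additional hypothesis. It cannot be weakened.

**Proposition 2.3.** *Fix $N$, $d$ and $s>2$. Suppose that the bandwidths satisfy (2.4) and (2.5), but not (2.6). Then there are an i.i.d. field and choices of $t_1,\varphi,K,D$, with $\ell=1$, for which Assumptions 1–7 hold and $\sup_D|r_{\mathbf n}-r|$ is not $O(\Psi_{\mathbf n})$ in probability.*

Every bandwidth allowed by CFT satisfies (2.4) and (2.5), because $\gamma_{\mathbf n}\to0$ forces $\Psi_{\mathbf n}\le\hat{\mathbf n}^{-c}$. Some of them violate (2.6). An example is $N=d=1$, $s=3$, $b_n=n^{-1/2}$, which meets their conditions for all large $\theta$. Their Theorem 2.2(i) is therefore false as stated.

The slip occurs in the proof of their Lemma 5.5. With $B_{\mathbf n}=\{\hat{\mathbf n}g(\mathbf n)\}^{1/s}$, their block side (5.11) has order $(B_{\mathbf n}\Psi_{\mathbf n})^{-1/N}$, but it is used as if it had order $(B_{\mathbf n}^{1/2}\Psi_{\mathbf n})^{-1/N}$. Their blocks are nonempty only if $B_{\mathbf n}\Psi_{\mathbf n}=O(1)$, which is already stronger than (2.6). The exponent $1-2/s$ is familiar from the independent case; see Einmahl and Mason (2005).

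## 3 Preliminary lemmas

The first lemma replaces both the coupling and Bernstein's inequality.

**Lemma 3.1.** *Let $u_1,\dots,u_J$ have finite third moments, and suppose that $\alpha\{\sigma(u_1,\dots,u_{j-1}),\sigma(u_j)\}\le\alpha$ for all $j$. Let $M\ge1$, $\lambda>0$ and $V=\sum_jE(u_j^2+M|u_j|^3)$. Then*

$$P\Big(\max_ju_j\le1+\log M,\ \ \sum_j(u_j-Eu_j)\ge V+2\lambda\Big)\le\frac{e^{-\lambda}+4MJ\alpha}{\lambda}.$$

**Proof.** Put

$$c_j=E(u_j+u_j^2+M|u_j|^3)\ge-\tfrac14,\qquad G_j=e^{u_j-c_j}\,1\{u_j\le1+\log M\}.$$

By Taylor's formula, $e^u1\{u\le1+\log M\}\le1+u+u^2+M|u|^3$ for all real $u$. Hence $EG_j\le(1+c_j)e^{-c_j}\le1$. Also $0\le G_j\le e^{5/4}M\le4M$.

Let $\Pi_j=e^{-\lambda}G_1\cdots G_j$ and $F_j=\Pi_{j-1}/(1+\Pi_{j-1})\in[0,1]$. By concavity of the logarithm,

$$\log(1+\Pi_j)-\log(1+\Pi_{j-1})\le F_j(G_j-1).$$

The expectation of the right side is at most

$$\mathrm{cov}(F_j,G_j)=\int_0^1\!\!\int_0^{4M}\mathrm{cov}\big(1\{F_j>y\},1\{G_j>z\}\big)\,dz\,dy\le4M\alpha .$$

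Summing over $j$ gives $E\log(1+\Pi_J)\le e^{-\lambda}+4MJ\alpha$. On the event in the statement $\Pi_J\ge e^\lambda$, so Markov's inequality finishes the proof. □

From now on $\mathbf n$ is large, and we write $n=\hat{\mathbf n}$, $b=b_{\mathbf n}$, $\Psi=\Psi_{\mathbf n}$ and $L=\log n$. Thus $nb^d\Psi^2=L$. We treat two cases together, each under the hypotheses of its theorem.

- *Density case:* $Y_{\mathbf i}=1$, $\ \mu_{\mathbf n}=f_{\mathbf n}$, $\ \mu=f$, $\ M=1$.
- *Regression case:* $Y_{\mathbf i}=\varphi(X_{\mathbf i})$, $\ \mu_{\mathbf n}=\psi_{\mathbf n}$, $\ \mu=\psi$, $\ M=n^{1/(4s)}$.

In both cases $M^2\Psi\to0$, by $\gamma_{\mathbf n}\to0$, (2.5) or (2.6). Together with (2.4), this gives

$$1/n\le b^d\le b\le\Psi\le1.\tag{3.1}$$

In the regression case, (2.6) and (2.4) give $n^{2/s}\le Cnb^dL\le Cn^{2/(d+2)}L^2$, and therefore

$$s\ge d+2\ge3.\tag{3.2}$$

The functions $K$ and $f$ are bounded, since a Lipschitz density that takes the value $y$ exceeds $y/2$ on a ball of radius $cy$.

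Let $p$ be the largest power of two such that $m:=p^N\le1/(M^2\Psi)$. Then $p\to\infty$ and

$$2^{-N}\le mM^2\Psi\le1,\qquad mb^d\le1,\qquad m\le\sqrt n.\tag{3.3}$$

The *blocks* are the nonempty sets $Q=I_{\mathbf n}\cap\prod_{i=1}^N(j_ip,(j_i+1)p]$, with $\mathbf j\in Z^N$. Since $p\le\min_i n_i$ by (1.1), there are at most $2^Nn/m$ of them. Colour each block by $\mathbf j$ modulo 2. There are $2^N$ colours, and distinct blocks of one colour are at distance at least $p$. Put

$$W_Q(x)=\sum_{\mathbf i\in Q}Y_{\mathbf i}K_{\mathbf i}(x).$$

**Lemma 3.2.** *For $q=2,3$, every block $Q$ and every $x$, we have $E|W_Q(x)|^q\le Cm^{q-1}b^d$.*

**Proof.** By Hölder's inequality and the boundedness of $K$,

$$|W_Q|^q\le\Big(\sum_{\mathbf i\in Q}|Y_{\mathbf i}|^qK_{\mathbf i}\Big)\Big(\sum_{\mathbf j\in Q}K_{\mathbf j}\Big)^{q-1}\le Cm^{q-2}\sum_{\mathbf i,\mathbf j\in Q}|Y_{\mathbf i}|^qK_{\mathbf i}K_{\mathbf j}.$$

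In the regression case $|Y_{\mathbf i}|^q\le1+|Y_{\mathbf i}|^s$ by (3.2). A separated pair contributes at most $Cb^{2d}$ to the expectation of the last sum, by Assumption 3 or 6. Each of the at most $\ell_0m$ other pairs contributes at most $CE(|Y_{\mathbf i}|^qK_{\mathbf i})\le Cb^d$, by the boundedness of $f$ and, in the regression case, Assumption 5. Finally, $m^2b^{2d}\le mb^d$ by (3.3). □

For a constant $A\ge1$, let $\Omega_{\mathbf n}$ be the event that

$$\sum_{\mathbf i\in I_{\mathbf n}}|Y_{\mathbf i}|\le Mn\qquad\text{and}\qquad\max_Q\sup_{x\in D}\Psi|W_Q(x)|\le A(1+\log M).$$

Define

$$\beta_{\mathbf n}=M^{d+3}\,n^k\,b^{-d(d+2)}\,\Psi^{-d-1}\,\kappa(p/2).$$

**Lemma 3.3.** *Suppose that for some $A$, almost surely, $\Omega_{\mathbf n}$ occurs for all large $\mathbf n$. Then $\sup_D|\mu_{\mathbf n}-\mu|=O(\Psi)$ in probability if $\beta_{\mathbf n}\to0$, and a.s. if $\beta_{\mathbf n}=O(1/\{ng(\mathbf n)\})$.*

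**Proof.** Choose a net $D_{\mathbf n}\subset D$ of mesh $b^{d+1}\Psi/M$, with

$$\mathrm{Card}(D_{\mathbf n})\le CM^db^{-d(d+1)}\Psi^{-d}\le Cn^{2d+2}.$$

On $\Omega_{\mathbf n}$, the function $\mu_{\mathbf n}-\mu$ has Lipschitz constant at most $CMb^{-d-1}$. Moreover,

$$|E\mu_{\mathbf n}(x)-\mu(x)|\le\int K(z)|\mu(x-bz)-\mu(x)|\,dz\le Cb\le C\Psi.$$

Hence, on $\Omega_{\mathbf n}$,

$$\sup_D|\mu_{\mathbf n}-\mu|\le\max_{D_{\mathbf n}}|\mu_{\mathbf n}-E\mu_{\mathbf n}|+C\Psi.\tag{3.4}$$

Fix $x\in D_{\mathbf n}$, a sign and a colour. Apply Lemma 3.1, with $\lambda=(2d+4)L$, to the variables $u_Q=\pm\Psi W_Q(x)/A$ of that colour. Each $u_Q$ depends only on sites within a fixed distance of $Q$, so (2.1) allows $\alpha=Cn^k\kappa(p/2)$. By (3.3) and Lemma 3.2,

$$J\le\frac{Cn}m\le\frac{CLM^2}{b^d\Psi},\qquad V\le Cnb^d\Psi^2(1+M\Psi m)\le CL.$$

On $\Omega_{\mathbf n}$ every $u_Q$ is at most $1+\log M$. So the sum of $u_Q-Eu_Q$ over this colour is at most $CL$ on $\Omega_{\mathbf n}$, outside an event of probability at most

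$$n^{-2d-4}+CM^3n^kb^{-d}\Psi^{-1}\kappa(p/2).$$

The sum over all colours equals $\pm L\{\mu_{\mathbf n}(x)-E\mu_{\mathbf n}(x)\}/(A\Psi)$. A union bound over points, signs and colours, combined with (3.4), gives

$$P\Big(\Omega_{\mathbf n},\ \sup_D|\mu_{\mathbf n}-\mu|>C\Psi\Big)\le C(n^{-2}+\beta_{\mathbf n}).$$

The first assertion follows because $P(\Omega_{\mathbf n})\to1$. The second follows from the Borel–Cantelli lemma, because $n^{-2}$ and $1/\{ng(\mathbf n)\}$ are summable over $\mathbf n$. □

## 4 Proof of Theorem 2.1

Here $\Psi|W_Q|\le\Psi m\sup K\le\sup K$. So $\Omega_{\mathbf n}$ is the sure event for $A=1+\sup K$, and Lemma 3.3 applies.

(i) By (2.2) and (3.3), $\kappa(p/2)\le C\Psi^{\theta/N}$. Hence $\beta_{\mathbf n}\le C\gamma_{\mathbf n}$, which gives both assertions.

(ii) Condition (2.5) says that $\Psi L^N\to0$, so $p/L\to\infty$. By (2.3), $\kappa(p/2)$ decreases faster than every power of $n$. The other factors of $\beta_{\mathbf n}$ grow at most polynomially, by (3.1). Hence $\beta_{\mathbf n}=O(n^{-2})$. □

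## 5 Additional lemmas and proof of Theorem 2.2

In the regression case it remains to show that $\Omega_{\mathbf n}$ occurs. A block may contain many large responses, but Assumption 6 makes it unlikely that they receive large kernel weights at the same point $x$. To quantify this, for $0<a\le1$ put

$$H_{\mathbf{ij}}(a)=\sup_{x\in D,\ a\le h\le2a}\ \min\Big\{K\Big(\frac{x-X_{(\mathbf i)}}h\Big),\,K\Big(\frac{x-X_{(\mathbf j)}}h\Big)\Big\}.$$

**Lemma 5.1.** *Let Assumptions 1 and 6 hold, and let $s\ge d+2$. For separated $\mathbf i,\mathbf j$,*

$$E\{H_{\mathbf{ij}}(a)^s\mid X_{\mathbf i},X_{\mathbf j}\}\le Ca^{(d+1)/2}.$$

If $K$ has compact support this is immediate, since $H_{\mathbf{ij}}(a)>0$ confines $(X_{(\mathbf i)},X_{(\mathbf j)})$ to a set of volume $Ca^d$. The proof below covers every kernel allowed by Assumption 1.

**Proof.** For $0<\eta<\sup K$, let $\pi(\eta)=P\{H_{\mathbf{ij}}(a)>\eta\mid X_{\mathbf i},X_{\mathbf j}\}$. Let $T$ be a maximal subset of $\{K>\eta\}$ whose points are at least $c\eta$ apart. For small $c$, we have $K\ge\eta/2$ on the disjoint balls of radius $c\eta/2$ around these points. Therefore

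$$\sum_{v\in T}(1+\|v\|)\le C\eta^{-d-1}\int(1+\|z\|)K(z)\,dz\le C\eta^{-d-1}.\tag{5.1}$$

If $H_{\mathbf{ij}}(a)>\eta$, there are $x\in D$, $h\in[a,2a]$ and $v,w\in T$ such that $X_{(\mathbf i)}$ is within $Ca\eta$ of $x-hv$ and $X_{(\mathbf j)}$ is within $Ca\eta$ of $x-hw$.

Suppose $d=1$. By (5.1), both points are within $Ca\eta^{-2}$ of the same point of $D$. Assumption 6 then gives $\pi(\eta)\le Ca\eta^{-2}$ when $a\eta^{-2}\le1$, and this bound is trivial otherwise.

Suppose $d\ge2$. Fix $v,w$, and assume by symmetry that $\|v\|\le\|w\|$. Then $X_{(\mathbf i)}$ lies within a bounded distance of the segment $\{-hv:a\le h\le2a\}$, in a set of volume at most $C(1+\|v\|)$. Also $X_{(\mathbf i)}-X_{(\mathbf j)}$ lies within $Ca\eta$ of the segment $\{h(w-v):a\le h\le2a\}$, in a set of volume at most $Ca^d\eta^{d-1}(1+\|w\|)$. Multiply these volumes and sum over $v,w$. Assumption 6 and (5.1) give $\pi(\eta)\le Ca^d\eta^{-d-3}$, so

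$$\pi(\eta)\le\pi(\eta)^{(d+1)/(2d)}\le Ca^{(d+1)/2}\eta^{-(d+1)(d+3)/(2d)}.$$

In both cases $\pi(\eta)\le Ca^{(d+1)/2}\eta^{-\tau}$ with $\tau<d+2\le s$. Integrating against $s\eta^{s-1}d\eta$ over $(0,\sup K)$ proves the lemma. □

**Lemma 5.2.** *In the regression case there is a constant $A$ such that, almost surely, $\Omega_{\mathbf n}$ occurs for all large $\mathbf n$.*

**Proof.** Let $\nu$ be the least integer with $I_{\mathbf n}\subset\Gamma_\nu=\{1,\dots,2^\nu\}^N$. By (1.1), $n\le2^{N\nu}\le Cn$. Let $a$ be the integer power of two with $a\le b<2a$. For a given $\nu$, (3.1) leaves $O(\nu)$ possible values of $a$. For given $\nu$ and $a$, (3.3) leaves $O(1)$ possible values of $p$. For each such triple put

$$\Lambda=\sum\big(|Y_{\mathbf i}|^s+|Y_{\mathbf j}|^s\big)H_{\mathbf{ij}}(a)^s,$$

where the sum is over ordered separated pairs in $\Gamma_\nu$ with $\|\mathbf i-\mathbf j\|_\infty<p$. By Lemma 5.1, $E\Lambda\le C2^{N\nu}p^Na^{(d+1)/2}$.

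Consider the inequalities

$$\max_{\Gamma_\nu}|Y_{\mathbf i}|^s\le2^{N\nu},\qquad\sum_{\Gamma_\nu}|Y_{\mathbf i}|\le\nu^22^{N\nu},\qquad\Lambda\le\nu^{7/3}2^{N\nu}p^Na^{(d+1)/2},$$

the last for all $O(\nu)$ pairs $(a,p)$. They fail with probabilities at most $2^{N\nu}P(|Y_{\mathbf 0}|^s>2^{N\nu})$, $C\nu^{-2}$ and $C\nu^{-4/3}$ respectively. These are summable in $\nu$, since $E|Y_{\mathbf 0}|^s<\infty$. So almost surely, for all large $\mathbf n$,

$$\max_{I_{\mathbf n}}|Y_{\mathbf i}|\le Cn^{1/s},\qquad\sum_{I_{\mathbf n}}|Y_{\mathbf i}|\le CL^2n\le Mn,\qquad\Lambda\le CL^{7/3}nm\,b^{(d+1)/2}.\tag{5.2}$$

Now fix a block $Q$ and $x\in D$. Arrange the numbers $|Y_{\mathbf i}|K_{\mathbf i}(x)$, $\mathbf i\in Q$, in decreasing order as $w_1\ge w_2\ge\cdots$. For $j>\ell_0$, the first $j$ sites contain at least $(j-\ell_0)^2$ ordered separated pairs. Each such pair contributes at least $w_j^s$ to $\Lambda$, as one sees by looking at its site of smaller kernel weight. Hence $w_j\le\Lambda^{1/s}(j-\ell_0)^{-2/s}$. Summing over the at most $m$ sites gives

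$$|W_Q(x)|\le Cn^{1/s}+C(m^{s-2}\Lambda)^{1/s}.\tag{5.3}$$

For the first term, $\Psi n^{1/s}\le CL$ by (2.6). For the second, use (5.2) together with $m\Psi\le n^{-1/(2s)}$ and $\Psi nb^{d/2}=(nL)^{1/2}$:

$$\Psi^sm^{s-2}\Lambda\le CL^{7/3}(m\Psi)^{s-1}(nL)^{1/2}b^{1/2}\le CL^{17/6}(n^{1/s}b)^{1/2}.$$

By (3.2) and (2.4), $n^{1/s}b\le(nb^{d+2})^{1/(d+2)}\le L^{1/3}$. The last display is therefore at most $CL^3\le CL^s$. Thus (5.3) gives $\Psi|W_Q(x)|\le CL$, uniformly in $Q$ and $x$. Since $\log M=L/(4s)$, the lemma follows. □

**Proof of Theorem 2.2.** Under (2.2), we have $\kappa(p/2)\le C(M^2\Psi)^{\theta/N}$. Since $d+3\le4d$,

$$\beta_{\mathbf n}\le CM^{4d+2\theta/N}\gamma_{\mathbf n}\le C\gamma^*_{\mathbf n}.$$

Under (2.3), we have $\beta_{\mathbf n}=O(n^{-2})$, because $p^N\ge cn^{1/(2s)}/L$ by (2.6) and (3.3). Lemmas 3.3 and 5.2 now give $\sup_D|\psi_{\mathbf n}-\psi|=O(\Psi)$ in the required mode of convergence.

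Theorem 2.1 gives the same bound for $f_{\mathbf n}-f$, since $\gamma_{\mathbf n}\le\gamma^*_{\mathbf n}$ and (2.6) implies (2.5). On $D$, the density $f$ is bounded away from zero and $r=\psi/f$ is bounded. As $\Psi\to0$, the theorem follows from

$$r_{\mathbf n}-r=\frac{(\psi_{\mathbf n}-\psi)-r\,(f_{\mathbf n}-f)}{f_{\mathbf n}}.\qquad\square$$

**Proof of Proposition 2.3.** Since (2.6) fails, $\delta_{\mathbf n}=L/(n^{1/s}\Psi)$ tends to zero along some sequence $\mathbf n\to\infty$. We work along this sequence. Put

$$y_{\mathbf n}=\delta_{\mathbf n}^{1/2}n^{1/s}=\delta_{\mathbf n}^{-1/2}L/\Psi .$$

Then $y_{\mathbf n}\to\infty$ and $y_{\mathbf n}^s/n\to0$. After thinning the sequence, we may assume that $y_{\mathbf n}>2$ and $\sum y_{\mathbf n}^s/n\le1$.

Let $\zeta$ have mass $1/(2n)$ at each of the points $\pm y_{\mathbf n}$, and its remaining mass at $0$. Let the $X_{\mathbf i}$ be independent copies of $\xi+(\zeta,0,\dots,0)$, where $\xi$ is standard normal in $R^d$ and independent of $\zeta$. Their density is positive, even and Lipschitz, and has a finite moment of order $s$.

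Take $\ell=1$ and $t_1(\mathbf i)=\mathbf i-\mathbf e$, where $\mathbf e=(1,0,\dots,0)$. Let $\varphi$ be the first coordinate and $D$ the closed unit ball. Let $K$ be a Lipschitz density supported in $D$ with $K(0)>0$. Then $r=0$. By independence, Assumptions 1–7 hold, also in the form given by CFT, and so do their mixing conditions with $\kappa(u)=e^{-u}$.

Mark a site $\mathbf j\in I_{\mathbf n}$ if $j_1$ is even, $|Y_{\mathbf j}|\ge y_{\mathbf n}$ and $X_{\mathbf j-\mathbf e}\in D$. There are at least $n/3$ candidates, and they are marked independently, each with probability at least $c/n$. So some site is marked with probability at least a constant $c_0>0$.

On this event, replace $X_{\mathbf j}$ by $-X_{\mathbf j}$ at the lexicographically first marked site. The marks do not change, so this map is a measure-preserving involution. Consider the sum defining $\psi_{\mathbf n}(x)$ at $x=X_{\mathbf j-\mathbf e}\in D$. The term $Y_{\mathbf j}K(0)$ changes sign. The only other term that can involve $X_{\mathbf j}$ has index $\mathbf j+\mathbf e$, and it vanishes in both configurations because $\|x\pm X_{\mathbf j}\|>1\ge b$. Hence at least one of the two configurations satisfies

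$$\sup_D|\psi_{\mathbf n}|\ge\frac{K(0)y_{\mathbf n}}{nb^d}=K(0)\,\delta_{\mathbf n}^{-1/2}\,\Psi .$$

This inequality therefore has probability at least $c_0/2$. Finally, $\psi_{\mathbf n}=r_{\mathbf n}f_{\mathbf n}$, and $\sup_Df_{\mathbf n}=O(1)$ a.s. by Theorem 2.1(ii). Since $\delta_{\mathbf n}\to0$, the ratio $\sup_D|r_{\mathbf n}-r|/\Psi$ is not bounded in probability. □
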